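# A Bode-Type Limit on Closed-Form Control of Linear Systems with Operational Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed-form augmentation of Menner and Lavretsky protects an output limit by saturating a filtered copy of the output. This paper determines how much of the operating envelope such a law can leave untouched when the input is limited too. The plants are minimum phase, the limits are symmetric, and trajectories start at trim. Performance is the largest sinusoidal amplitude that passes unmodified up to a given frequency, and it is governed by one integral $\kappa$ of the plant's Bode magnitude plot. Real-root designs pass at most a fraction $e^{-\kappa}$ of the output limit. No design that saturates one stable filtered copy of each output passes more than $C(1+\kappa)^{-1/2}$, whatever the filter order, where $C$ is an absolute constant.

Three further results hold for single-input plants of order $n$ whose normalized gain is at least $n^2$ up to 16 times the maneuver frequency. An LQR-based design attains the bound within a constant factor when $\kappa\ge\ln 2n$. Limiting the baseline command does not remove the bound when $\kappa$ exceeds a constant multiple of $\ln 2n$. A second saturation that moves the constraint does remove it.

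## Nomenclature

| Symbol | Meaning |
|---|---|
| $x,\ u,\ y$ | state, total input, limited output |
| $u_{\rm bl}$ | baseline command |
| $n,\ m,\ r_i$ | plant order, number of inputs, relative degrees |
| $P$ | plant transfer function, scaled by the limits |
| $Y,\ G$ | modified output, and transfer function from $Y$ to $y$ |
| $\Omega,\ a_G(\Omega)$ | maneuver bandwidth and usable amplitude |
| $\kappa,\ \kappa_G$ | attenuation integrals of the plant and of the design |
| $\Vert F\Vert_1$ | total variation of the measure whose Fourier transform is $F$; the peak-to-peak gain if $F$ is stable |
| $\mathcal B_k$ | Butterworth filter, $\vert\mathcal B_k(j\omega)\vert^{2}=1/(1+\omega^{2k})$, $\mathcal B_k(0)=1$ |
| $L_W$ | lag $(1+s/W)^{-3}$ |
| $\Lambda_b$ | triangular window $\max(0,1-\vert\omega\vert/b)$ |
| $C,\ c$ | positive absolute constants that may change between lines |

## I. Introduction

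Envelope protection should keep a vehicle within its limits and should leave safe maneuvers alone. The augmentation in [1, 2] applies a polynomial with real negative roots to each limited output and saturates the result. Fast roots let the output approach its limit undisturbed, but they can demand more input than the actuators supply. Slow roots spare the actuators but modify maneuvers that were never unsafe. This paper asks how much of that loss is due to the real roots and how much is inherent in saturating one linear signal per output.

### A. Related Work

Real roots are also standard in exponential and high-order control barrier functions (CBFs) [3, 4]. In [1], conditions for the compatibility of input and output limits are left to future work. The closest results on that question are by Mousavi et al. [5], who certify feasibility and select the final CBF gains by linear programming, and by Fisher and Annaswamy [6], who construct analytical filters for input-limited integrator chains. Closed-loop stability is studied in [7, 8]. To our knowledge, no earlier work bounds the performance of all modified constraints at once.

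The analysis borrows several classical ideas. That attenuation determines the phase of a minimum-phase filter is due to Bode [9]. That curved phase inflates an $L^1$ norm by a square root is known for powers of a fixed smooth symbol [10, 11], and our constructions use the Carlson–Beurling method of [10]. Our impossibility result needs a different argument, because the filter is unknown and its passband may be arbitrarily irregular. Section V uses the maximum principle for normal functions of Lehto and Virtanen [12]. Section VI is related in spirit to nested saturations [13] and reference governors [14].

### B. Contribution

Theorem 1 gives the bound $e^{-\kappa}$ for real roots and the bound $C(1+\kappa)^{-1/2}$ for all decoupled modified constraints, on any square minimum-phase plant with a vector relative degree.

The other theorems concern single-input plants. Given enough low-frequency gain, Theorem 2 attains the second bound, up to a constant factor and a term of at most $\ln 2n$ added to $\kappa$. Under a similar gain condition and for $\kappa\ge C\ln 2n$, Theorem 3 extends both bounds, with different constants, to the proportional-integral (PI) architecture of [1] when its anti-windup rate is at least $\Omega$. Theorem 4 shows that a second saturation makes the guaranteed amplitude independent of the plant's high-frequency response.

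## II. Problem Formulation

Consider
$$
\dot x=Ax+Bu,\qquad y=C_{\lim}x,\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m,
$$
scaled so that the operational constraints are
$$
|y_i|\le1,\qquad |u_i|\le1,\qquad i=1,\dots,m. \tag{1}
$$
Let $P(s)=C_{\lim}(sI-A)^{-1}B$. The following assumption is in force throughout.

**Assumption 1.** The plant has a vector relative degree $(r_1,\dots,r_m)$, and its invariant zeros lie in the open left half-plane.

This is the property called CBF-ability in [1].

**Definition 1 (Design).** A *design* is $G=\operatorname{diag}(G_1,\dots,G_m)$, where $G_i$ is real rational, has relative degree $r_i$, and has no pole or zero in $\operatorname{Re}s\ge0$. Its modified constraints are $|Y_i|\le1$, where $Y=G^{-1}y$. We call $G_i$ *real-root* if $1/G_i$ is a polynomial with real roots.

Each $1/G_i$ is a polynomial of degree $r_i$ plus a stable filter. Hence $Y=H_xx_a+H_uu$, where $x_a$ collects the plant and filter states and $H_u$ is nonsingular. The min-norm law is
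$$
u=u_{\rm bl}+H_u^{-1}\big(\operatorname{sat}(Y_{\rm bl})-Y_{\rm bl}\big),\qquad Y_{\rm bl}=H_xx_a+H_uu_{\rm bl}, \tag{2}
$$
where $\operatorname{sat}$ clips each component to $[-1,1]$. It gives $Y=\operatorname{sat}(Y_{\rm bl})$.

The law in [1] is the real-root case with $G_i(0)=1$. Definition 1 also allows complex roots, tightened limits, and any number of stable filter states.

**Definition 2 (Admissibility).** An augmentation is *admissible* if (1) holds for all time, for every locally bounded baseline signal, when all states start at zero.

Under (2), $y=GY$ and $u=P^{-1}GY$. Every signal $Y$ with $|Y_i|\le1$ occurs, as one sees by taking $u_{\rm bl}=P^{-1}GY$. A design is therefore admissible exactly when
$$
\|G_i\|_1\le1\ \text{ for all } i,\qquad \sum_i\|(P^{-1})_{li}\,G_i\|_1\le1\ \text{ for all } l. \tag{3}
$$

**Definition 3 (Usable amplitude).** For a scalar design $G$ and $\Omega>0$,
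$$
a_G(\Omega)=\min_{0\le\omega\le\Omega}|G(j\omega)|.
$$

This is the largest $a$ such that no steady motion $y=a\cos\omega t$ with $0\le\omega\le\Omega$ activates the augmentation. If $m=1$ and $|P|\ge1$ on this band, every such motion with $a\le1$ satisfies (1). The difference $1-a_G(\Omega)$ is then envelope lost to the augmentation.

## III. Limit on Every Modified Constraint

For $m=1$, define
$$
\kappa=\Omega^3\int_\Omega^\infty\ln^+\frac1{|P(j\xi)|}\,\frac{d\xi}{\xi^4},\qquad \ln^+=\max(0,\ln). \tag{4}
$$
For general $m$, define $\kappa_i$ by replacing $1/|P|$ with $\max_l|(P^{-1})_{li}|$. Only frequencies above those of the maneuver enter (4).

**Theorem 1.** *Let $G$ be an admissible design. For every $\Omega>0$ and every $i$,*
$$
a_{G_i}(\Omega)\le C(1+\kappa_i)^{-1/2}.
$$
*If $G_i$ is real-root, then $a_{G_i}(\Omega)\le e^{-\kappa_i}$.*

An admissible design must attenuate wherever the plant is weak. Because the design is minimum phase, this attenuation makes its group delay vary across the maneuver band. Different frequencies then occupy different parts of the impulse response, and their contributions to the peak gain add. Lemma 1 makes this precise. All proofs are in the appendices.

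**Lemma 1.** *Let $G$ be real rational and strictly proper, with no pole or zero in $\operatorname{Re}s\ge0$ and with $\|G\|_1\le1$. Put*
$$
\kappa_G=\Omega^3\int_\Omega^\infty\ln\frac1{|G(j\xi)|}\,\frac{d\xi}{\xi^4}.
$$
*Then $a_G(\Omega)\le C(1+\kappa_G)^{-1/2}$.*

## IV. Augmentation Design That Attains the Limit

From here on, $m=1$ and $r=r_1$. The next assumption says that slow maneuvers use only a small part of the actuator range.

**Assumption 2.** $|P(j\omega)|\ge n^2$ for $0\le\omega\le\omega_0$. Poles on the imaginary axis are allowed.

### A. LQR Factorization

Write $P=q/d$ with $d=\det(sI-A)$. The polynomial $q$ is Hurwitz by Assumption 1. Put $\lambda=n/64$, and let $d_0$ be the monic Hurwitz polynomial with $|d_0|^2=|d|^2+|q|^2/\lambda^2$ on the imaginary axis. By the return-difference identity [15], $d_0=\det(sI-A+BK_0)$, where $K_0$ is the LQR gain for the cost $\int(y^2+\lambda^2u^2)\,dt$. Define
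$$
T_y=\frac{q}{\lambda d_0},\qquad T_u=\frac d{d_0}.
$$
Then $T_y/P=T_u/\lambda$, and $|T_y|^2+|T_u|^2=1$ on the axis.

**Lemma 2.** *Under Assumption 2, the trapezoidal window $\chi_0=2\Lambda_{\omega_0/2}-\Lambda_{\omega_0/4}$ satisfies $\big\|\chi_0|T_u|^2\big\|_1\le3/8$. Moreover, $\|\Lambda_{\omega_0/4}/P\|_1\le C$.*

### B. Modified Constraint

Let $k=6+\lceil\log_2n\rceil$ and $\varepsilon>0$, and set
$$
Q_\varepsilon(s)=T_y(s)\,\mathcal B_k(16s/\omega_0)\,L_\Omega(s)\,(1+\varepsilon s)^{k+3},\qquad
G=\frac{Q_\varepsilon}{\max\big(\|Q_\varepsilon\|_1,\|Q_\varepsilon/P\|_1\big)}. \tag{5}
$$
The resulting $Y$ is the deviation $u+K_0x$ from the LQR law, passed through a lead filter with $k+3$ states.

**Theorem 2.** *Let Assumption 2 hold and let $0<\Omega\le\omega_0/16$. For all sufficiently small $\varepsilon>0$, (5) is an admissible design with*
$$
a_G(\Omega)\ge c\,\Big(1+\kappa+(\Omega/\omega_0)^3\ln 2n\Big)^{-1/2}.
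$$
*In particular, if $\kappa\ge\ln2n$, the supremum of $a_G(\Omega)$ over admissible designs lies between $c\kappa^{-1/2}$ and $C\kappa^{-1/2}$.*

The proof uses a bound for filters that are close to a pure delay. Call a Lipschitz function $F(\omega)$ *$D$-flat* if $|F|\le1$, $F(0)=1$, and for some real $\tau$ the function $\tilde F=e^{j\omega\tau}F$ satisfies
$$
|\tilde F'(\omega)|\le D\omega^2\ \text{ for } |\omega|\le\tfrac12,\qquad \|\tilde F'\|_{L^2}\le D.
$$
The product of a $D_1$-flat and a $D_2$-flat function is $(D_1+D_2)$-flat.

**Lemma 3.** *If $F$ is $D$-flat and $0<W\le1$, then $\|FL_W\|_1\le1+C\sqrt{DW^3}$. For every $k\ge2$, $\mathcal B_k(j\omega)$ is $Ck$-flat.*

## V. Limit for Proportional-Integral Controllers

Definition 2 asks one saturation to protect both limits. The PI design in [1, Sec. IV] also limits the baseline command, through an anti-windup signal that enforces
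$$
|u_{\rm bl}+\dot u_{\rm bl}/\alpha|\le1. \tag{6}
$$
The plant input is still given by (2). When the integral gain is nonzero, the external command enters $\dot u_{\rm bl}$ directly. Every baseline that starts at zero and satisfies (6) is then produced by some time-varying command. The next theorem shows that this additional limiter does not remove the bounds.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Suppose that $|P(j\omega)|\ge n^2$ on $[0,\Omega]$, that $\kappa\ge C_0\ln2n$, and that $\alpha\ge\Omega$. Let $G$ be a design with $\|G\|_1\le1$. If (2) keeps $|u|\le1$ from rest for every baseline that starts at zero and satisfies (6), then*
$$
a_G(\Omega)\le C\kappa^{-1/2}.
$$
*If $G$ is also real-root, then $a_G(\Omega)\le e^{-c\kappa}$.*

The condition $\|G\|_1\le1$ says that the modified constraint implies the output constraint, as it does in [1]. The input condition enters through the following lemma.

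**Lemma 4.** *Let $\alpha\ge1$. Suppose that a design $G$ keeps $|u|\le1$ from rest for every baseline that starts at zero and satisfies (6). Then $N=G/P$ obeys*
$$
\operatorname{Re}z\;|N'(z)|\le2\,(1+|z|)\,(1+|N(z)|)^2,\qquad\operatorname{Re}z>0. \tag{7}
$$

**Remark 1.** Theorem 3(i) of [1] states that limiting the baseline also limits the total input. For time-varying commands, that statement needs a restriction on the roots. Sufficiently fast real roots make $a_G(\Omega)$ close to one, so for the plants in Theorem 3 some command must then drive $|u|$ above one.

## VI. Augmentation Design with Two Saturations

A second saturation does help if it is used to move the output constraint. Let $R$ and $E$ be stable proper filters, let $\gamma>0$, and apply the min-norm clip (2) to
$$
Y=\gamma^{-1}\big[(s+1)^ry-R\operatorname{sat}(Ey)\big]. \tag{8}
$$
The second term depends only on the states, so the law remains explicit, continuous and piecewise linear. The filter $E$ predicts slow maneuvers, and (8) keeps $y$ near a smoothed version of the clipped prediction.

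**Theorem 4.** *Let $0<\Omega<\omega_1$ and $\Gamma=\max(1,\|\Lambda_{\omega_1}/P\|_1)$. For every $0<a<(1-\Omega/\omega_1)/\Gamma$, there are $R$, $E$ and $\gamma$ such that (8) is admissible and neither saturation is active on any steady motion $y=a\cos\omega t$ with $0\le\omega\le\Omega$.*

The number $\Gamma$ depends only on the plant response below $\omega_1$. Under the hypotheses of Theorem 2, take $\omega_1=\omega_0/4$. Lemma 2 then gives an amplitude of at least an absolute constant, however large $\kappa$ is. Theorem 4 is an existence result and does not bound the order or noise gain of the filters.

## VII. Trade Studies

### A. Integrator Chains

Let $P=s^{-r}$ with $r\ge5$, and let $\Omega\le1/2$. Then $\kappa=r\Omega^3/9$.

For real roots, inequality (11) of Appendix B at $\xi=\sqrt e$ gives $a_G(\Omega)\le e^{-r\Omega^2/(2e)}$. The design $(1+2s)^{-r}$ is admissible because $\|s/(1+2s)\|_1=1$, and it has $a_G(\Omega)\ge e^{-2r\Omega^2}$.

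The limit in Theorem 1 is attained here by a polynomial with complex roots, without extra states. For $0<W\le1$, put $Q=\mathcal B_{r-3}L_W$ and $G(s)=Q(2s)/\|Q\|_1$. We have $\|Q\|_1\ge1$, and $|s^rQ|\le1$ on the axis. Fact (F2) below gives $\|s^rG\|_1\le2^{-r}(2r+1)\le1$, so $G$ is admissible. By Lemma 3,
$$
a_G(\Omega)\ge\frac{\big(1+(2\Omega)^{2r-6}\big)^{-1/2}\big(1+4\Omega^2/W^2\big)^{-3/2}}{1+C\sqrt{rW^3}}.
$$
The choice $W=2\Omega$ matches Theorem 1. With $W=\delta r^{-1/3}$ and $\Omega=\delta W$, the right side tends to one as $\delta\to0$, uniformly in $r$.

Finally, (F4) shows that Theorem 4 applies with $\omega_1=\Gamma=1$. The table collects these results.

| Augmentation | Supremal amplitude at bandwidth $\Omega$ | Bandwidth at fixed amplitude $a\in(0,1)$, as $r\to\infty$ |
|---|---|---|
| Real roots, as in [1] | $e^{-\Theta(r\Omega^2)}$ | $\Theta(r^{-1/2})$ |
| Any design in Definition 1 | $\Theta\big((1+r\Omega^3)^{-1/2}\big)$ | $\Theta(r^{-1/3})$ |
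| Two saturations | at least $1-\Omega$ | any value below $1-a$ is attained |

### B. Triple Integrator

Real roots are already suboptimal for $r=3$. Let $G=\gamma/\prod_{i=1}^3(s+\alpha_i)$ be admissible, with $\gamma,\alpha_i>0$. The step response of $s^3G$ jumps to $\gamma$ and returns to zero, so $\gamma\le1/2$. Also $\gamma\le\alpha_1\alpha_2\alpha_3$. Hölder's inequality gives $|G(j\omega)|^{-2}\ge(1+2^{2/3}\omega^2)^3$. Passing 90% of the output limit therefore requires $\Omega<0.215$.

Now take
$$
G=\frac{2\beta^3}{(s+\beta)\big((s+\beta)^2+\beta^2\big)},\qquad\beta=0.57.
$$
Its impulse response $2\beta e^{-\beta t}(1-\cos\beta t)$ is nonnegative, a standard third-order example (cf. [16]), so $\|G\|_1=1$. The step response of $s^3G$ is $2\beta^3e^{-\beta t}(1-2\sin\beta t)$, whose total variation, including the initial jump, is below $0.98$. This design is admissible and passes 90% of the limit up to $\Omega=0.265$.

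## VIII. Conclusions

When one modified constraint per output must protect both input and output limits, real roots lose envelope exponentially in $\kappa$. For the single-input plants of Theorem 2, a better modified constraint reduces this to a square-root loss, and Theorem 1 shows that no further reduction is possible within that architecture. A second saturation that moves the constraint removes the dependence on $\kappa$.

The constants have not been optimized. Since $\kappa\le Cn$ whenever $|P|\ge1$ on the maneuver band, large separations occur only for high-order plants. The results concern constraint satisfaction from trim and do not address convergence to commands or robustness margins.

## Appendix A: Proofs of Lemmas

We use five standard facts.

**(F1)** The norm $\|\cdot\|_1$ is submultiplicative and dominates the supremum norm. It is unchanged by conjugation, frequency scaling, and multiplication by $e^{j\omega\tau}$. In particular, time may be rescaled without changing admissibility, usable amplitude, $\kappa$ or $\kappa_G$.

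**(F2)** A stable proper rational function of order $l$ satisfies $\|F\|_1\le(2l+1)\|F\|_\infty$. This follows from $\|F\|_1\le|F(\infty)|+2\sum_i\sigma_i$, where the $\sigma_i\le\|F\|_\infty$ are its Hankel singular values [17, Ch. 4].

**(F3)** If $F,F'\in L^2(\mathbb R)$, then $\|F\|_1\le C\big(\|F\|_{L^2}\|F'\|_{L^2}\big)^{1/2}$ (Carlson–Beurling [10, Ch. 1]).

**(F4)** $\|\Lambda_b\|_1=1$ (Fejér). If $F$ vanishes outside $[-b,b]$, then $\|\omega F\|_1\le b\|F\|_1$ (Bernstein).

**(F5)** If a rational $F$ has no pole or zero in $\operatorname{Re}s\ge0$, then $\ln|F|$ is the Poisson integral of its boundary values.

We also need a form of the gain-phase relation. For $f\ge0$ on $[b,\infty)$ with $\int f\xi^{-2}d\xi<\infty$, let
$$
\psi(s)=\frac2\pi\int_b^\infty\frac{s\,f(\xi)}{s^2+\xi^2}\,d\xi,\qquad\mu_i=\int_b^\infty\frac{f(\xi)}{\xi^{2i+2}}\,d\xi. \tag{9}
$$
In the right half-plane, $\operatorname{Re}\psi$ is the Poisson integral of $f(|\xi|)\mathbf 1_{|\xi|>b}$. For $|s|<b$, we have $\psi(s)=\frac2\pi\sum_{i\ge0}(-1)^i\mu_is^{2i+1}$, and $\mu_i\le\mu_1b^{2-2i}$ for $i\ge1$. Thus for $|\omega|<b$, $\psi(j\omega)$ is imaginary and $\tau(\omega)=\psi'(j\omega)$ is real. Termwise differentiation gives
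$$
|\psi''(s)|\le C\mu_1|s|\quad\big(|s|\le\tfrac34b\big),\qquad\tau'(\omega)\ge\tfrac{12}\pi\mu_1\omega\quad(0\le\omega<b). \tag{10}
$$

### Proof of Lemma 1

Write $a=a_G(\Omega)$ and $\nu=\sqrt{\kappa_G}$, and let $g$ be the impulse response of $G$. Since $a\le1$, it suffices to prove $a\le C/\nu$, and we may assume $\nu\ge12$ and $a\ge1/\nu$. Rescale time so that $\Omega=\nu$.

*Step 1: Separate the two bands.* Apply (9) with $b=\nu$ and $f(\xi)=-\ln|G(j\xi)|$, so that $\mu_1=1/\nu$. By (F5),
$$
\ln|G|=\ln a+p-\operatorname{Re}\psi.
$$
Here $p$ is the Poisson integral of the function $p_0$ that equals $\ln(|G|/a)$ on $[-\nu,\nu]$ and $\ln(1/a)$ elsewhere. Thus $0\le p_0\le\ln\nu$.

Let $I=[\nu/4,\nu/2]$. By (10), $\tau'\ge1/2$ on $I$ and $|\psi''|\le C$ on $|s|\le3\nu/4$. Fix $\omega\in I$ and put
$$
F(z)=a^{-1}e^{\tau(\omega)z}\,G(z+j\omega).
$$
Taylor's formula for $\psi$ at $j\omega$ gives
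$$
\big|\ln|F(z)|-p(z+j\omega)\big|\le C\qquad(|z|\le3,\ \operatorname{Re}z>0).
$$

*Step 2: Split the impulse response at time $\tau(\omega)$.* We have
$$
F(z)=a^{-1}\int_0^\infty g(t)\,e^{-j\omega t}\,e^{-z(t-\tau(\omega))}\,dt.
$$
Let $F_-$ and $F_+$ be the parts of this integral over $t<\tau(\omega)$ and $t\ge\tau(\omega)$. The function $F_-$ is entire. Put
$$
M=M(\omega)=a^{-1}\int_0^\infty\frac{|g(t)|\,dt}{(1+|t-\tau(\omega)|)^2},\qquad\rho(z)=1+\frac4{(\operatorname{Re}z)^2}.
$$
For $t\ge0$ and $\sigma>0$, we have $(1+t)^2e^{-\sigma t}\le1+4/\sigma^2$. Hence $|F_+|\le M\rho$ for $\operatorname{Re}z>0$, and $|F_-|\le M\rho$ for $\operatorname{Re}z<0$.

*Step 3: Use subharmonicity.* The function $U=\ln(|F_-|+5M)$ is subharmonic. Since $\rho(1)=5$,
$$
U(1)\ge\ln|F(1)|\ge p(1+j\omega)-C.
$$
Consider the circle $z=1+2e^{j\vartheta}$. On the third of it where $\operatorname{Re}z<0$,
$$
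U\le\ln M+\ln(\rho+5).
$$
On the other two thirds, $|F_-|\le|F|+M\rho$ and $p\ge0$, so
$$
U\le p(z+j\omega)+C+\ln(1+M)+\ln(\rho+5).
$$
The function $\ln(\rho+5)$ is integrable on the circle. The mean value inequality therefore gives
$$
p(1+j\omega)\le\frac1{2\pi}\int_{-2\pi/3}^{2\pi/3}p(1+2e^{j\vartheta}+j\omega)\,d\vartheta+\tfrac13\ln M+\tfrac23\ln(1+M)+C.
$$

*Step 4: Average over $\omega\in I$.* Let $\bar p\ge0$ and $\bar M$ be the averages of $p_0$ and $M$ over $I$. Translating $p_0$ by $h$ changes its average by at most $(4|h|/\nu)^{1/2}\ln\nu$. The Poisson kernels of the points $|z|\le3$, $\operatorname{Re}z>0$, have uniformly bounded moments of order $1/2$. For every such $z$, the average of $p(z+j\omega)$ is therefore within $C\nu^{-1/2}\ln\nu\le C$ of $\bar p$. Step 3 and Jensen's inequality now give
$$
0\le\tfrac13\bar p\le\tfrac13\ln\bar M+\tfrac23\ln(1+\bar M)+C.
$$
Hence $\bar M\ge c$. On the other hand, $\tau'\ge1/2$ implies $\int_IM\,d\omega\le4\|G\|_1/a$, so $\bar M\le16/(a\nu)$. Thus $a\le C/\nu$. ∎

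### Proof of Lemma 2

Rescale so that $\omega_0=16$. Then $\chi_0$ equals one on $[-4,4]$, vanishes outside $[-8,8]$, and has $\|\chi_0\|_1\le3$. Let $k=6+\lceil\log_2n\rceil$ and $\tilde{\mathcal B}(s)=\mathcal B_k(s/8)$.

For $|\omega|\le16$, we have $|T_u|\le\lambda/|P|\le1/(64n)$. For $|\omega|\ge16$, we have $|\tilde{\mathcal B}|\le2^{-k}\le1/(64n)$. Since $2(n+k)+1\le15n$, (F2) gives
$$
\|\tilde{\mathcal B}T_u\|_1\le\tfrac14,\qquad\|\tilde{\mathcal B}T_y\|_1\le15n.
$$
By (F4), the function $\chi_0|\tilde{\mathcal B}|^{-2}=\chi_0\,(1+(\omega/8)^{2k})$ has norm at most 6. Multiplying these bounds,
$$
\big\|\chi_0|T_u|^2\big\|_1\le\tfrac38,\qquad\big\|\chi_0T_u\overline{T_y}\big\|_1\le23n.
$$
On $[-4,4]$,
$$
\frac1P=\frac{\chi_0T_u\overline{T_y}}{\lambda\,(1-\chi_0|T_u|^2)}.
$$
By the geometric series, the right side has norm at most $(64/n)(23n)(8/5)$. Multiplying by $\Lambda_4$ completes the proof. ∎

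### Proof of Lemma 3

By (F1), we may replace $F$ by $\tilde F$. Put $Z=(F-1)L_W$, so that $\|Z\|_{L^2}\le CW^{1/2}$. The derivative bounds imply $|F-1|\le CD|\omega|^3$ for all $\omega$; for $|\omega|\ge1/2$, use the Cauchy–Schwarz inequality. Also $|L_W|\le8W^3$ for $|\omega|\ge1/2$. Therefore
$$
\|Z'\|_{L^2}\le D\|\omega^2L_W\|_{L^2}+8DW^3+CD\|\omega^3L_W'\|_{L^2}\le CDW^{5/2}.
$$
The first claim follows from (F3) and $\|L_W\|_1=1$.

The poles $p_i$ of $\mathcal B_k$ lie on the unit circle and satisfy $|\operatorname{Re}p_i|=\sin\frac{(2i-1)\pi}{2k}$. For $k\ge2$, $\sum p_i^{-2}=0$. Take $\tau=-\sum p_i^{-1}$, so that $|\tau|\le k$. Then
$$
|\tilde F'|=|\mathcal B_k|\,\Big|\tau-\sum_i\frac1{j\omega-p_i}\Big|=|\mathcal B_k|\,\Big|\sum_i\frac{\omega^2}{p_i^2(j\omega-p_i)}\Big|.
$$
The last expression is at most $2k\omega^2$ for $|\omega|\le1/2$. The middle expression gives
$$
\|\tilde F'\|_{L^2}\le k\|\mathcal B_k\|_{L^2}+\sum_i\big(\pi/|\operatorname{Re}p_i|\big)^{1/2}\le Ck.\qquad∎
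$$

### Proof of Lemma 4

From rest, $u=NY$, and $N$ is stable and proper. Take a real realization $N(s)=N(\infty)+c_N(sI-A_N)^{-1}b_N$ with $A_N$ Hurwitz and state $\zeta$. Fix $z$ with $\sigma=\operatorname{Re}z>0$, and fix a complex $h$ with
$$
|h|\,(1+|z|)\,(1+|N(z)|)<1.
$$

Let $\eta$ be a smooth function that rises from 0 on $(-\infty,0]$ to 1 on $[1,\infty)$. Start from rest at time $-t_0$. For $t\le0$, put
$$
Y^0(t)=\eta(t+t_0)\operatorname{Re}(he^{zt}),\qquad u^0=NY^0.
$$
As $t_0\to\infty$, $Y^0$ and its derivative converge uniformly on $t\le0$ to those of $\operatorname{Re}(he^{zt})$. By stability, $u^0$ converges in the same sense to $\operatorname{Re}(hN(z)e^{zt})$, and $\zeta(0)\to\operatorname{Re}\big(h(zI-A_N)^{-1}b_N\big)$.

For large $t_0$, the baseline $u_{\rm bl}=u^0$ thus satisfies (6), and it is not modified because $|Y^0|<1$. Continue it by $u^0(0)e^{-\alpha t}$ for $t\ge0$. Then $|u|\le1$ by hypothesis and $|Y|\le1$ by construction. Taking Laplace transforms over $t\ge0$,
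$$
\big|c_N(zI-A_N)^{-1}\zeta(0)\big|=\big|\hat u(z)-N(z)\hat Y(z)\big|\le\frac{1+|N(z)|}\sigma.
$$
Let $t_0\to\infty$. Apply the result to $h$ and $-jh$, which give the real and imaginary parts of $h(zI-A_N)^{-1}b_N$. Since $N'(z)=-c_N(zI-A_N)^{-2}b_N$, we obtain $|h||N'(z)|\le2(1+|N(z)|)/\sigma$. Taking the supremum over $h$ gives (7). ∎

## Appendix B: Proofs of Theorems

### Proof of Theorem 1

By (3) and (F1), $|G_i|\le1$ and $|(P^{-1})_{li}G_i|\le1$ on the axis. Hence $\kappa_{G_i}\ge\kappa_i$, and Lemma 1 gives the first claim.

If $G_i$ is real-root, then $|G_i(j\omega)|^{-2}=G_i(0)^{-2}\prod_l(1+\omega^2/\alpha_l^2)$ with $\alpha_l>0$ and $|G_i(0)|\le1$. Apply $1+\theta v\ge(1+v)^\theta$ with $\theta=\Omega^2/\xi^2\le1$ to each factor. This gives
$$
\ln\frac1{a_{G_i}(\Omega)}\ge\frac{\Omega^2}{\xi^2}\ln\frac1{|G_i(j\xi)|}\qquad(\xi\ge\Omega). \tag{11}
$$
Integrating against the probability density $\Omega/\xi^2$ on $[\Omega,\infty)$ gives $\ln(1/a_{G_i}(\Omega))\ge\kappa_{G_i}\ge\kappa_i$. ∎

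### Proof of Theorem 2

The function $G$ in (5) has relative degree $r$ and has its poles and zeros in the open left half-plane. It satisfies (3), so it is an admissible design.

Rescale so that $\omega_0=16$, and hence $\Omega\le1$. Put $D=\kappa/\Omega^3+\ln2n$. On $[0,\Omega]$ we have $|T_y|\ge1/2$, and therefore $|Q_\varepsilon|\ge1/8$. The functions $s^i\mathcal B_kL_\Omega$ are stable and proper for $i\le k+3$, so both norms in (5) are continuous at $\varepsilon=0$. It remains to prove
$$
\max\big(\|Q_0\|_1,\|Q_0/P\|_1\big)\le C\big(1+\sqrt{D\Omega^3}\big). \tag{12}
$$
We have $Q_0/P=\lambda^{-1}T_u\mathcal B_kL_\Omega$, and $\lambda^{-1}\|T_u\|_1\le192$ by (F2). Since $k\le C\ln2n$, Lemma 3 gives (12) for $Q_0/P$.

To treat $Q_0$, write $-\ln|T_y|=f_0+f$ on the axis, where
$$
f_0=-\tfrac12\ln\big(1-\chi_0|T_u|^2\big).
$$
By Lemma 2 and the logarithmic series, $f_0$ is the Fourier transform of a real even integrable function of norm less than one. Restrict that function to $t>0$ and double it. The Laplace transform $\psi_0$ of the result has $\operatorname{Re}\psi_0=f_0$ on the axis, and $\|e^{-\psi_0}\|_1\le e$.

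The remainder $f$ vanishes on $[-4,4]$ and satisfies
$$
0\le f\le\tfrac12\ln\big(1+\lambda^2|P|^{-2}\big)\le\ln^+|P|^{-1}+\ln2n.
$$
Define $\psi$ by (9) with $b=4$. Then $\mu_1\le D$, and (F5) gives $T_y=\pm e^{-\psi_0}e^{-\psi}$.

Fix a smooth cutoff $0\le\chi\le1$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Then
$$
Q_0=\pm e^{-\psi_0}\big(\chi e^{-\psi}\mathcal B_k\big)L_\Omega+T_y\big((1-\chi)\mathcal B_k\big)L_\Omega.
$$
By (10), $|\tau(\omega)-\tau(0)|\le CD\omega^2$ on $[-3,3]$. Hence $\chi e^{-\psi}$ is $CD$-flat, and so is its product with $\mathcal B_k$. Lemma 3 bounds the first term as required.

For $|\omega|\ge2$, we have $|\mathcal B_k|\le|\omega|^{-k}$ and $|\mathcal B_k'|\le k|\mathcal B_k|$. The $L^2$ norms of $(1-\chi)\mathcal B_k$ and its derivative are therefore at most $C2^{-k}k^{-1/2}$ and $C2^{-k}k^{1/2}$. By (F2) and (F3), the second term has norm at most $C(2n+1)2^{-k}\le C$. This proves (12). The last statement follows with Theorem 1. ∎

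### Proof of Theorem 3

Rescale so that $\Omega=1$, and write $a=a_G(1)$. For $z=\sigma+j\omega$, put
$$
N=G/P,\qquad\ell=-\ln|G|,\qquad X=\ln^+|P|^{-1},\qquad V=\tfrac12\ln(1+|N|^2).
$$
Then $\ell\ge0$ in the right half-plane, and
$$
X\le V+\ell,\qquad V\le1+\max(0,X-\ell). \tag{13}
$$
We will prove
$$
\kappa\le C\big(\kappa_G+\ln(1/a)+\ln2n\big). \tag{14}
$$

*Step 1: Plant estimates.* For $p\in\mathbb C$ and $0\le\sigma\le1$,
$$
\frac{c\min(1,|\omega-\operatorname{Im}p|)}{1+|\omega|}\le\frac{|z-p|}{1+|p|}\le1+|\omega|.
$$
The logarithm of the middle term is thus bounded in $L^2\big(d\omega/(1+\omega^2)\big)$, uniformly in $p$ and $\sigma$. Summing over at most $2n$ poles and zeros shows that, on each such line, $\ln|P|$ is within $Cn$ in this norm of a constant independent of $\sigma$. That constant is at least $-Cn$, because $|P|\ge1$ on $[-j,j]$. Hence
$$
\int\frac{X(\sigma+j\omega)^2}{1+\omega^2}\,d\omega\le Cn^2\qquad(0\le\sigma\le1). \tag{15}
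$$
In particular, $\kappa\le Cn$. By choosing $C_0$ large, we may therefore assume $\ln n>4\pi$.

Next, $\ln|z-p|-\ln|j\omega-p|$ has constant sign in $\omega$, and its integral is $\pi(|\sigma-\operatorname{Re}p|-|\operatorname{Re}p|)$. Consequently
$$
\int|X(\sigma+j\omega)-X(j\omega)|\,d\omega\le2\pi n\sigma. \tag{16}
$$

*Step 2: $|N|<1$ on the right half of the closed unit disc.* We follow the argument of [12]. The harmonic function $\theta(z)=\arg\frac{1+jz}{1-jz}$ is zero on the open segment $(-j,j)$ and equals $\pi/2$ on the semicircle. It satisfies $\sigma|\nabla\theta|=\sin\theta$. On the closed segment, $|N|\le n^{-2}$.

Suppose the compact set $\{|N|\ge1\}$ in the half-disc is nonempty. Let $z_*$ minimize $\theta$ on it, with value $\beta\in(0,\pi/2]$. Then $|N(z_*)|=1$. The maximum principle on the lens $0<\theta<\beta$ gives $\ln|N|\le-2(1-\theta/\beta)\ln n$. Taking the normal derivative at $z_*$,
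$$
\operatorname{Re}z_*\,|N'(z_*)|\ge2\,\frac{\sin\beta}\beta\,\ln n\ge\frac4\pi\ln n>16.
$$
This contradicts (7).

*Step 3: Averages on vertical lines.* By (7),
$$
\Delta V=\frac{2|N'|^2}{(1+|N|^2)^2}\le C\,\frac{1+|z|^2}{\sigma^2}. \tag{17}
$$
Since $N$ is stable and proper, $V$ and its derivatives are bounded in the right half-plane. This justifies the integrations by parts below. Put
$$
w(\omega)=(1+\omega^2)^{-2},\qquad v(\sigma)=\int V(\sigma+j\omega)\,w(\omega)\,d\omega.
$$
Because $w''\ge-4w$, (17) gives $v''-4v\le C(1+\sigma^{-2})$. Multiply by $e^{-2\sigma}$ and integrate from $\sigma$ to infinity. The result is $v'+2v\ge-C/\sigma$ for $\sigma\le1$. One more integration gives
$$
v(\sigma_0)\le e^2v(\sigma_1)+C\ln(\sigma_1/\sigma_0)\qquad(0<\sigma_0\le\sigma_1\le1). \tag{18}
$$

*Step 4: A line with bounded average.* Let $\sigma_1=\min\big(1/2,\,n^2/\ell(1)\big)$. We claim that $v(\sigma_1)\le C$.

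Suppose first that $\sigma_1=1/2$. On the half-plane $h=\sigma-1/2>0$, use the test function
$$
\varphi=\frac h{(\frac1{16}+h^2+\omega^2)^2},\qquad\Delta\varphi=\frac{h\,\big(8(h^2+\omega^2)-1\big)}{(\frac1{16}+h^2+\omega^2)^4}.
$$
On $h=0$, we have $\varphi=0$ and $\partial_h\varphi\ge w$. Green's identity therefore gives
$$
v(1/2)\le\iint\varphi\,\Delta V-\iint V\,\Delta\varphi.
$$
By (17), the first integral is at most
$$
C\iint\frac{h\,d\omega\,dh}{(1+h^2+\omega^2)(1+h)^2}\le C.
$$
The function $\Delta\varphi$ is negative only where $h^2+\omega^2<1/8$. There $|z|<1$, so $V\le1$ by Step 2. The claim follows in this case.

Suppose instead that $\sigma_1=n^2/\ell(1)<1/2$. Comparing Poisson kernels gives
$$
\ell(\sigma_1+j\omega)\ge\frac{\sigma_1\ell(1)}{2(1+\omega^2)}=\frac{n^2}{2(1+\omega^2)}.
$$
Since $\max(0,X-\ell)\le X^2/(4\ell)$, the claim follows from (13) and (15).

*Step 5: Return to the axis.* Put $\sigma_0=\sigma_1/n^2$. Then $n\sigma_0\le1$ and $\sigma_0\ell(1)\le1$, and (18) gives $v(\sigma_0)\le C\ln2n$. By (16) and (13),
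$$
\kappa\le4\int X(j\omega)\,w\,d\omega\le C\ln2n+4\int\ell(\sigma_0+j\omega)\,w\,d\omega.
$$
The Poisson integral of $w$ at $\sigma_0+j\xi$ is at most $Cw(\xi)+C\sigma_0/(1+\xi^2)$, as one sees by splitting it at $|\omega-\xi|=(1+|\xi|)/2$. By (F5) and Fubini's theorem,
$$
\int\ell(\sigma_0+j\omega)\,w\,d\omega\le C\big(\ln(1/a)+\kappa_G+\sigma_0\ell(1)\big).
$$
This proves (14).

For large $C_0$, the term $\ln2n$ in (14) is absorbed by the left side. Lemma 1 gives $\kappa_G\le Ca^{-2}$, so $\kappa\le Ca^{-2}$. For real roots, (11) uses only $|G(0)|\le1$ and gives $\kappa_G\le\ln(1/a)$, so $\kappa\le C\ln(1/a)$. ∎

### Proof of Theorem 4

Let $S=(s+1)^{-r}$. Both $S$ and $S/P$ are stable and proper. Choose $\theta<1/\Gamma$ with $\theta(1-\Omega/\omega_1)>a$.

By (F4), $\theta(1+j\omega)^r\Lambda_{\omega_1}$ is the Fourier transform of a real integrable function. After a long delay $t_0$, that function has arbitrarily little mass on $t<0$. Polynomials times $e^{-t}$ are dense in $L^1(0,\infty)$. We can therefore choose $t_0$ and a stable, strictly proper, real rational $R$ that make
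$$
\big\|R-\theta e^{-j\omega t_0}(1+j\omega)^r\Lambda_{\omega_1}\big\|_1
$$
as small as we wish. For a sufficiently close approximation, $K=SR$ satisfies
$$
\|K\|_1<1,\qquad\|K/P\|_1<1,\qquad|K(j\omega)|>a\ \text{ for } |\omega|\le\Omega.
$$
Choose $\gamma>0$ with $\|K\|_1+\gamma\le1$ and $\|K/P\|_1+\gamma\|S/P\|_1\le1$. From rest, (8) gives
$$
y=K\operatorname{sat}(Ey)+\gamma SY,\qquad u=(K/P)\operatorname{sat}(Ey)+\gamma(S/P)Y.
$$
Since $|Y|\le1$, the constraints (1) hold for every baseline and every choice of $E$.

By Runge's theorem, $1/K$ can be approximated uniformly on $[-j\Omega,j\Omega]$ by a polynomial $E$ in $1/(s+1)$. Averaging $E(s)$ with $\overline{E(\bar s)}$ makes its coefficients real. For a sufficiently close approximation,
$$
a|E|<1,\qquad a\,|1-KE|<\gamma|S|\qquad\text{on }[-j\Omega,j\Omega].
$$
On a steady motion of amplitude $a$, the first inequality keeps $\operatorname{sat}(Ey)$ in its linear range. Then $Y=(1-KE)y/(\gamma S)$, and the second inequality gives $|Y|<1$. ∎
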